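\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[top=1in,bottom=1in,left=1.5in,right=1.5in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\FDR}{\textnormal{FDR}}

\title{Reducing positive dependence to independence for\\
false discovery rate control on a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{NF} proved that self-consistent, monotone and neighbor-blind
procedures control the false discovery rate under a dependency graph, and
more generally under partial positive regression dependence. We give a short
proof of both statements from the definitions. Passing to conditional
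quantiles turns positive dependence into independence, and the independent
case comes down to the fact that a decreasing function crosses the diagonal
only once. The proof uses neither the superuniformity lemma for positively
dependent $p$-values nor the telescoping sum behind it.
\end{abstract}

\section{Introduction}

Finite-sample guarantees for the false discovery rate (FDR) tend to come in
pairs, following the results of \citet{BH} and \citet{BY} for the
Benjamini--Hochberg (BH) procedure. One theorem assumes independence, and has
an easy explanation: once the other $p$-values are frozen, a null $p$-value
faces a fixed threshold. A second theorem assumes only positive regression
dependence (PRD). Freezing the other $p$-values may now invalidate the null
$p$-value, so a different and less transparent argument is used.

The main results of \citet{NF} form such a pair. They apply to procedures
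adapted to a graph, and place no restriction on the dependence between
neighbors. The stronger result is deduced from a ``superuniformity lemma''
quoted from the literature, which carries its probabilistic content.

Our contribution is to show that the second argument is unnecessary. Under
positive dependence one can freeze the \emph{quantile level} of the threshold
in place of the other $p$-values. At each fixed level, the threshold is a
nonrandom decreasing function of the null $p$-value. As Figure~\ref{fig}
shows, such a function can be replaced by a constant, and for a constant
threshold the required bound is the definition of a $p$-value.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=3.4]
  \fill[gray!20] (0,0) rectangle (0.5,0.5);
  \draw[->] (0,0)--(1.1,0) node[right]{$t$};
  \draw[->] (0,0)--(0,0.95);
  \draw[dashed] (0,0)--(0.9,0.9);
  \draw[very thick] (0,0.8)--(0.2,0.8) (0.2,0.6)--(0.5,0.6)
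     (0.5,0.4)--(0.75,0.4) (0.75,0.2)--(1,0.2) node[right]{$g(t)$};
  \node[below] at (0.5,0) {$c$};
  \node[left] at (0,0.5) {$c$};
\end{tikzpicture}
\caption{Let $c$ be the side of the largest square under a decreasing
function $g$. Wherever $t\le g(t)$, we have $t\le c\le g(t)$.}
\label{fig}
\end{figure}

Section~\ref{sec:control} gives the definitions and the complete proof, and
Section~\ref{sec:discussion} compares it with the earlier ones.

\subsection{Prior work.}

The guarantee for BH under PRD is due to \citet{BY}. \citet{BR} isolated the
underlying inequality in their Lemma~3.2(ii), and \citet[Lemma~1(b)]{RBWJ}
gave it the form used by Nguyen and Fithian. The simplest earlier argument
that we know of is the telescoping sum of \citet[Theorem~4.1]{FDR09}, as
streamlined by \citet{Wang}. It is written for stepwise procedures but carries
over to the graph setting, and we take it as our benchmark. Recent work
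continues to rely on these arguments \citep{Hemerik,Ramdas}.

Each of our ingredients is known. The masking step \eqref{eq:mask} is that of
\citet{NF}. Lemma~\ref{lem} and its crossing-point idea are how
\citet[Lemma~3.2(i)]{BR} treat \emph{independent} $p$-values. Realizing
stochastically ordered laws with a single uniform variable is classical; see,
for example, \citet[Section~1.2]{FM}. Conditioning on a model-specific
statistic that leaves the null $p$-value valid is the approach of \citet{FL}.
What we add is that conditional quantiles always supply such a statistic under
positive dependence, so that the lemma for independence already proves the
general theorem. We have not found this reduction in the literature, even for
BH.

\section{FDR control for graph-adapted procedures}\label{sec:control}

\subsection{The testing problem}

Let $p=(p_1,\dots,p_m)$ be a random vector in $[0,1]^m$, and let
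$\cH_0\subset[m]=\{1,\dots,m\}$ index the true nulls. Each null $p_i$ is
assumed \emph{superuniform}: $\PP(p_i\le t)\le t$ for all $t\ge0$. A procedure
is a Borel map $\cR$ from $[0,1]^m$ to subsets of $[m]$, and\footnote{As usual,
an empty rejection set contributes zero. The convention $0/0=1$ printed in
\citet{NF} must be read as $0/0=0$, since the procedure that never rejects
satisfies their conditions.}
\[
  \FDR(\cR)=\sum_{i\in\cH_0}
  \EE\left[\frac{1\{i\in\cR(p)\}}{|\cR(p)|\vee1}\right].
\]

\subsection{The graph and notation}

Fix an undirected graph $\DD$ on $[m]$. Let $N_i$ consist of $i$ and its
neighbors, and let $S_i=(p_j)_{j\notin N_i}$. The graph is a \emph{dependency
graph} for $p$ if $p_i$ and $S_i$ are independent for each $i$.

For $x\in[0,1]^m$, the \emph{masked} vector $x^{(i)}$ is obtained by setting
the coordinates in $N_i\setminus\{i\}$ to $1$. Vectors are ordered
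coordinatewise by $\preceq$, so $x\preceq x^{(i)}$. The words ``increasing''
and ``decreasing'' are meant weakly, and a set is increasing if its indicator
is.

\subsection{The three conditions and FDR control}

Fix $\alpha\in[0,1]$. Nguyen and Fithian call $\cR$ \emph{$\DD$-adapted} at
level $\alpha$ if, for all $i$ and all $x,x'\in[0,1]^m$, it has
\begin{enumerate}[label=(P\arabic*)]
  \item\label{SC} self-consistency: $i\in\cR(x)$ implies
        $x_i\le\alpha|\cR(x)|/m$;
  \item\label{Mon} monotonicity: $x\preceq x'$ implies
        $\cR(x)\supseteq\cR(x')$;
  \item\label{NB} neighbor-blindness: $i\in\cR(x)$ exactly when
        $i\in\cR(x^{(i)})$.
\end{enumerate}
If $\alpha=0$, then by \ref{SC} almost surely no true null is rejected. We
therefore take $\alpha>0$.

\subsubsection{Main results}

The two theorems are numbered as in \citet{NF}.

\begin{theorem}\label{thm:ind}
If $\DD$ is a dependency graph for $p$, every procedure $\cR$ that is
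$\DD$-adapted at level $\alpha$ has $\FDR(\cR)\le\alpha|\cH_0|/m$.
\end{theorem}

The only tool is the observation in Figure~\ref{fig}.

\begin{lemma}\label{lem}
Let $U$ be superuniform and lie almost surely in $J\subset[0,1]$. For any
nonrandom decreasing $g:J\to(0,\infty)$,
\[
  \EE\left[\frac{1\{U\le g(U)\}}{g(U)}\right]\le1.
\]
\end{lemma}

\begin{proof}
Put $c=\sup_{w\in J}\min\{w,g(w)\}$, which is positive because $U>0$ almost
surely. If $t\le g(t)$, then $t\le c\le g(t)$. For the first inequality take
$w=t$. For the second, every $w\le t$ has $w\le g(t)$, and every $w>t$ has
$g(w)\le g(t)$. The expectation is therefore at most $\PP(U\le c)/c\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
Fix $i\in\cH_0$ and write
\[
  T=\frac{\alpha}{m}\big(|\cR(p^{(i)})|\vee1\big)=f(p_i,S_i),
\]
where $f$ is positive, and decreasing by \ref{Mon}. Suppose $i\in\cR(p)$. Then
$i\in\cR(p^{(i)})$ by \ref{NB}, so $p_i\le T$ by \ref{SC}, while
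$T\le\alpha|\cR(p)|/m$ by \ref{Mon}. Hence, whatever the law of $p$,
\begin{equation}\label{eq:mask}
  \frac{1\{i\in\cR(p)\}}{|\cR(p)|\vee1}
  \le\frac{\alpha}{m}\cdot\frac{1\{p_i\le T\}}{T},
\end{equation}
and the FDR bound follows by summing over $i$ once we know that
\begin{equation}\label{eq:goal}
  \EE\left[\frac{1\{p_i\le T\}}{T}\right]\le1.
\end{equation}
Since $S_i$ is independent of $p_i$, we obtain \eqref{eq:goal} by applying
Lemma~\ref{lem} to $g=f(\cdot,s)$ and averaging over $s$.
\end{proof}

We turn to positive dependence. Let $\mu_t$ be the conditional law of $S_i$
given $p_i=t$, where $t$ ranges over a Borel set $J$ that contains $p_i$ almost
surely. The vector $p$ is \emph{partially positive regression dependent}
(PPRD) on $\cH_0$ with respect to $\DD$ if, for each $i\in\cH_0$ and each
increasing Borel set $K$, the map $t\mapsto\mu_t(K)$ is increasing. A
dependency graph is the case in which these maps are constant, so the next
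theorem contains the previous one.

\begin{theorem}\label{thm:pprd}
If $p$ is PPRD on $\cH_0$ with respect to $\DD$, every procedure $\cR$ that is
$\DD$-adapted at level $\alpha$ has $\FDR(\cR)\le\alpha|\cH_0|/m$.
\end{theorem}

\begin{proof}
Again we need only \eqref{eq:goal}. Let $F_t$ be the distribution function of
$T$ given $p_i=t$. For $t\le t'$, PPRD and the monotonicity of $f$ give
\begin{equation}\label{eq:order}
  F_t(y)=\mu_t\{s:f(t,s)\le y\}\le\mu_{t'}\{s:f(t,s)\le y\}\le F_{t'}(y).
\end{equation}
So for each $v\in(0,1)$, the quantile $g_v(t)=\min\{y:F_t(y)\ge v\}$ is a
positive decreasing function of $t$. Let $V$ be uniform on $(0,1)$ and
independent of $p_i$. Because $g_v(t)\le y$ exactly when $v\le F_t(y)$, the
pair $(p_i,g_V(p_i))$ is measurable and has the same law as $(p_i,T)$. Now
apply Lemma~\ref{lem} to $g=g_v$ and average over $v$.
\end{proof}

\subsubsection{Remarks}

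\paragraph{Choice of versions.}
One could read PPRD as allowing a different null set of exceptional $t$ for
each $K$. The proof covers this reading too. Discard from $J$ the exceptional
sets of the countably many $K=\{s:f(w,s)\le y\}$, with $w$ rational and $y$ in
the finite range of $f$. For $t<t'$ in $J$, a rational $w$ between them gives
$F_t(y)\le\mu_t(K)\le\mu_{t'}(K)\le F_{t'}(y)$, as in \eqref{eq:order}.

\paragraph{An independent threshold.}
Nguyen and Fithian interpret Theorem~\ref{thm:ind} as comparing each $p_i$
with a local threshold independent of it. The proof shows that this picture
survives under PPRD. Given $p$, draw $V$ uniformly between $F_{p_i}(T-)$ and
$F_{p_i}(T)$, as in the distributional transform \citep{Rusch}. Then $V$ is
uniform given $p_i$, and $T=g_V(p_i)$ almost surely. Let $C$ be the constant
that the proof of Lemma~\ref{lem} assigns to $g_V$. It is independent of $p_i$,
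and almost surely
\[
  i\in\cR(p)\quad\Longrightarrow\quad p_i\le C\le\alpha|\cR(p)|/m.
\]

\paragraph{The graph without edges.}
In this case masking does nothing, BH is adapted, and PRD on $\cH_0$ implies
PPRD. The same lines therefore prove the positive dependence theorem of
\citet{BY}.

\section{Discussion}\label{sec:discussion}

We close by comparing the proof with the two existing routes to
Theorem~\ref{thm:pprd}. All three begin with \eqref{eq:mask}. All three also
need \eqref{eq:order}, which enters the argument of \citet{NF} as the assertion
that the masked vector is PRD. They differ in how they get from there to
\eqref{eq:goal}.

\subsection{Versus the telescoping sum}

The route of \citet{FDR09} and \citet{Wang} has three further steps.
\begin{enumerate}[label=(\alph*)]
  \item Derive a second notion of positive dependence, namely that
  $\PP(T\le y\mid p_i\le t)$ increases in $t$. This takes a separate averaging
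  argument \citep{Lehmann}, written out in \citet[Proposition~3.6]{BR}. The
  shortest accounts omit it by adopting its conclusion as their hypothesis.
  \item Split \eqref{eq:goal} over the values $t_r=\alpha r/m$ and use
  superuniformity at each, to reach $\sum_r\PP(T=t_r\mid p_i\le t_r)$. Each
  term is a probability under a different measure.
  \item Write each term as a difference of two tail probabilities, use (a) to
  shift the conditioning event in one of them, and telescope.
\end{enumerate}
Our proof has none of these steps. It makes one change of variables and then
reuses Lemma~\ref{lem}. The saving for Theorem~\ref{thm:ind} alone is small,
since its original proof is already short. The gain is that
Theorem~\ref{thm:pprd} now has the same proof, with $V$ in the role of $S_i$.

The telescoping sum does have the advantage of working under the conclusion of
(a) alone. Theorem~\ref{thm:pprd} does not call for this, but
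Appendix~\ref{app} shows that quantiles replace the telescoping there as well.

\subsection{Versus the superuniformity lemma}

The lemma quoted by \citet{NF} is \eqref{eq:goal} for a general decreasing
threshold under PRD. Its proofs in \citet{BR} and \citet{RBWJ} follow the route
above, and add a discretization of the threshold and a passage to the limit.
Our proof of Theorem~\ref{thm:pprd} does not use the finiteness of the range of
$f$. It therefore gives \eqref{eq:goal} for every positive decreasing Borel $f$,
with no approximation.

\appendix

\section{Conditioning on lower tails}\label{app}

This variant is not used in the proofs above. We keep $i\in\cH_0$ and $T$ as in
Section~\ref{sec:control}.

\begin{proposition}
If, for every $y$, the probability $\PP(T\le y\mid p_i\le t)$ is increasing in
$t$ wherever it is defined, then \eqref{eq:goal} holds.
\end{proposition}

\begin{proof}
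Let $A$ be the set of $t\in\{\alpha r/m:r\in[m]\}$ with $\PP(p_i\le t)>0$. For
$t\in A$, let $h_v(t)$ be the $v$-quantile of $T$ given $p_i\le t$. Each $h_v$
is decreasing, so it has at most one fixed point. With $V$ uniform on $(0,1)$,
superuniformity gives
\[
  \EE\left[\frac{1\{p_i\le T\}}{T}\right]
  \le\sum_{t\in A}\PP(T=t\mid p_i\le t)
  =\EE\,\big|\{t\in A:h_V(t)=t\}\big|\le1.\qedhere
\]
\end{proof}

\end{document}
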